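\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{example}{\textbf{Example}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\g}{\boldsymbol{g}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bdelta}{\boldsymbol{\delta}}

\begin{document}

\title{Optimality Gap of STAR-RIS Assisted Over-the-Air Federated Learning:
Correction, Short Proof, and Range of Validity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the optimality gap theorem of Ni, Liu, Eldar, Yang and Tian
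for over-the-air federated learning (AirFL). The theorem is false as printed,
already for two perfectly aligned users and a quadratic loss. We prove a
corrected theorem with the same assumptions and the same noise term, for
arbitrary transmit powers, surface configurations and learning rates. Only the
per-round factor changes, and the new factor is the smallest possible. The
corrected theorem yields the printed inequality on every set of channel gains on
which that inequality is valid. Its core is the known sharp function-value rate
of a gradient step, which we prove by a short argument in place of the usual
algebraic certificate: the chain rule bounds the slope of the loss after the
step, and one integration along the gradient flow gives the rate.
\end{abstract}

\begin{IEEEkeywords}
Over-the-air federated learning, reconfigurable intelligent surface,
convergence analysis, gradient flow.
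\end{IEEEkeywords}

\section{Introduction}
In over-the-air federated learning (AirFL), users send their gradients at the
same time and the wireless channel adds them. The base station (BS) therefore
trains on a noisy weighted sum, and resource allocation needs a bound on the
loss in terms of the weights. Ni \emph{et al.} \cite{Ni} study AirFL alongside
non-orthogonal multiple access (NOMA), with a simultaneous transmitting and
reflecting reconfigurable intelligent surface (STAR-RIS). Their main result
\cite[Theorem~1]{Ni} is such a bound, and it is the objective that their
algorithms minimize. A bound with the same per-round factor appeared earlier in
\cite[Theorem~1]{Cao}.

On average, an AirFL round is a gradient step of some length $s$. For an
$L$-smooth and $\mu$-strongly convex loss, this step multiplies the optimality
gap by at most $\max\{(1-\mu s)^2,(1-Ls)^2\}$. This sharp rate is due to de
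Klerk, Glineur and Taylor \cite{KGT} for $s=2/(L+\mu)$, and to Taylor, Hendrickx
and Glineur \cite[Theorem~3.3]{THG} for $0\le s\le 2/L$. The simplest proof we
know for this range is that of Berg Thomsen \emph{et al.}
\cite[Theorem~1]{Simple}. It fits new curvature constants in two step-size
regimes, adds three interpolation inequalities with chosen multipliers, and
identifies the remainder as a square. Cortild and Ketels
\cite[Theorem~3.1]{CK} obtain the same rate under the weaker
Polyak--\L{}ojasiewicz (PL) condition when $sL\in(0,1]\cup[2-\mu/L,2)$. They use
a two-point inequality, derived along an ascent curve, and a case analysis.

\subsection{Motivations and Challenges}
Our aim is a simple proof of \cite[Theorem~1]{Ni}. There are two obstacles.
\begin{itemize}
\item \textbf{The printed statement is false:}
Example~\ref{ex} satisfies all its hypotheses and violates its conclusion. It
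therefore cannot be proved in its printed generality. One must either change the
per-round factor or restrict the gains.
\item \textbf{The textbook repair loses too much:}
The descent inequality and the PL condition, used as in \cite{KNS}, quickly give
a valid bound. That bound requires $0\le s\le2/L$, and its factor exceeds the
printed one whenever there are two or more users and all gains are positive. It
thus misses both the generality of the printed theorem and cases in which the
printed inequality is true.
\end{itemize}

\subsection{Contributions and Organization}
\begin{itemize}
\item \textbf{A short proof of the sharp rate:}
We obtain the rate from the chain-rule identity \eqref{chain} and the integral
\eqref{integral}. The argument needs no interpolation inequalities, multipliers,
sums of squares or step-size cases, and it covers every real $s$.
\item \textbf{A corrected theorem in full generality:}
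We bound the optimality gap under the assumptions of \cite{Ni}, with no
restriction on the gains or the learning rate.
\item \textbf{The exact range of the printed bound:}
We determine the sets of gains on which the printed inequality holds, and prove
it there unchanged.
\end{itemize}

Both ingredients of the short proof have precedents. Averaging the Hessian along
a segment is the classical way to show that a gradient step contracts distances
\cite[Sec.~1.4]{Polyak}. Comparing two functions through their slopes along
descent curves comes from work on slope determination \cite{BCD,PSV}; see in
particular the comparison principle \cite[Proposition~2.3]{DS}. What we have not
found elsewhere is the application of this comparison to the losses before and
after a gradient step. None of the cited results is assumed in our proofs.

Section~\ref{model} recalls the model, Section~\ref{analysis} states the results,
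and Section~\ref{conclusion} concludes. Appendices~\ref{appA} and~\ref{appB}
contain the whole proof of the theorem. Throughout, $\|\cdot\|$ is the Euclidean
norm or the associated operator norm.

\section{System Model}\label{model}
\subsection{Network and Channel Model}
There are $K$ AirFL users. In round $t$, user $k$ has power scalar $p_k^{(t)}$
and combined channel $\bar h_k^{(t)}$, which includes the path through the
STAR-RIS. These affect training only through the gain
\begin{equation}
a_k^{(t)}=\bar h_k^{(t)}p_k^{(t)} .
\end{equation}
As in \cite[Appendix~G]{Ni}, the gains are real. Their schedule is prescribed
and otherwise arbitrary. A random schedule drawn independently of the training
noise is covered by conditioning on it.

\subsection{Training Process of Federated Learning}
Let $F:\R^Q\to\R$ be the differentiable global loss, $\lambda>0$ the learning
rate, and $\w^{(1)}$ a fixed initial model. Once the NOMA signals have been
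removed, the BS performs the update
\begin{equation}\label{update}
\w^{(t+1)}=\w^{(t)}-\frac{\lambda}{K}
\Big(\sum_{k=1}^K a_k^{(t)}\g_k^{(t)}+\z^{(t)}\Big),
\end{equation}
where $\g_k^{(t)}$ is the local gradient of user $k$. The receiver noise
$\z^{(t)}$ is independent of the past and of the local gradients. It has mean
zero and $\E\|\z^{(t)}\|^2=Q\sigma^2$. We summarize the gains by
\begin{equation}
s_t=\frac{\lambda}{K}\sum_{k=1}^K a_k^{(t)},\qquad
q_t=\frac{\lambda^2}{K^2}\sum_{k=1}^K\big(a_k^{(t)}\big)^2 ,
\end{equation}
and write $\E_t$ for expectation given the history before round $t$.

\section{Convergence Analysis and Range of Validity}\label{analysis}
\subsection{Basic Assumptions}
The three assumptions are those of \cite{Ni}, with $0<\mu\le L$.

\begin{assumption}[$L$-smooth]\label{a1}
For all $\w,\bv\in\R^Q$,
\[
F(\w)\le F(\bv)+\nabla F(\bv)^\top(\w-\bv)+\tfrac L2\|\w-\bv\|^2 .
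\]
\end{assumption}

\begin{assumption}[$\mu$-strongly convex]\label{a2}
For all $\w,\bv\in\R^Q$,
\[
F(\w)\ge F(\bv)+\nabla F(\bv)^\top(\w-\bv)+\tfrac\mu2\|\w-\bv\|^2 .
\]
\end{assumption}

\begin{assumption}[Variance bound]\label{a3}
Given the history before round $t$, the vectors $\g_1^{(t)},\dots,\g_K^{(t)}$
are independent with mean $\nabla F(\w^{(t)})$, and the $i$-th coordinate of
each has variance at most $\delta_i^2$. We set
$\bdelta=(\delta_1,\dots,\delta_Q)$.
\end{assumption}

Let $\w^*$ be the minimizer of $F$, let $F^*=F(\w^*)$, and let
$\Delta_t=\E[F(\w^{(t)})]-F^*$.

\subsection{The Printed Bound}
In this notation, the coefficients of \cite[Theorem~1]{Ni} are
\begin{align}
\Lambda_3^{(t)}&=1-2\mu s_t+\mu Lq_t,\\
\Lambda_4^{(t)}&=\frac L2\Big(q_t\|\bdelta\|^2
+\frac{Q\lambda^2\sigma^2}{K^2}\Big).
\end{align}
For a sequence of factors $c=(c^{(t)})$, put
\begin{equation}
\Upsilon_T(c)=\Delta_1\prod_{t=1}^Tc^{(t)}
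+\sum_{t=1}^T\Lambda_4^{(t)}\prod_{i=t+1}^Tc^{(i)},
\end{equation}
where an empty product equals one. The printed theorem asserts that, under
Assumptions~\ref{a1}--\ref{a3} and for arbitrary gains,
\begin{equation}\label{printed}
\Delta_{T+1}\le\Upsilon_T(\Lambda_3).
\end{equation}

\begin{example}[Failure of the printed bound]\label{ex}
Let $K\ge2$, $F(\w)=\frac12\|\w\|^2$, $\mu=L=1$ and $\w^{(1)}\ne\boldsymbol0$.
Give every user gain one and the exact gradient, with $\bdelta=\boldsymbol0$.
Then $\w^{(t+1)}=(1-\lambda)\w^{(t)}-\lambda\z^{(t)}/K$, so
\[
\Delta_{t+1}=(1-\lambda)^2\Delta_t+\Lambda_4^{(t)} .
\]
Since $\Lambda_3^{(t)}=1-2\lambda+\lambda^2/K$, we get
\[
\Delta_2-\Upsilon_1(\Lambda_3)=(1-1/K)\lambda^2\Delta_1>0
\]
for every learning rate and every noise level. For $K=2$ and $\lambda=7/2$, the
printed factor is $1/8$, while the true factor is $25/4$ and training diverges.
\end{example}

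The error enters at step (c) of \cite[Appendix~A]{Ni}, which drops the cross
terms between users. Independence gives
$\E_t[(\g_j^{(t)})^\top\g_k^{(t)}]=\|\nabla F(\w^{(t)})\|^2$ for $j\ne k$, so
these terms vanish only after the gradients have been centered. In addition, the
PL substitution and the recursion in \cite[Appendix~B]{Ni} need sign conditions
that arbitrary gains do not ensure.

\subsection{Convergence Analysis}
For $s\in\R$, define
\begin{equation}
\rho(s)=\max\{|1-\mu s|,\,|1-Ls|\}.
\end{equation}
We begin with the noiseless step. For $0\le s\le2/L$, the following inequality
is that of \cite{THG}.

\begin{lemma}[One gradient step]\label{lem}
Under Assumptions~\ref{a1} and~\ref{a2}, for all $s\in\R$ and $\w\in\R^Q$,
\begin{equation}\label{step}
F\big(\w-s\nabla F(\w)\big)-F^*\le\rho(s)^2\big(F(\w)-F^*\big).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Given in Appendix~\ref{appA}.
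\end{IEEEproof}

An AirFL round is such a step followed by a centered perturbation, which costs
at most $\Lambda_4^{(t)}$ in expectation.

\begin{theorem}[Optimality gap]\label{thm}
Let Assumptions~\ref{a1}--\ref{a3} hold, and set
$\Lambda_\star^{(t)}=\rho(s_t)^2$. For every learning rate, every schedule of
transmit powers and STAR-RIS configurations, and every $T\ge1$,
\begin{equation}\label{correct}
\E\big[F(\w^{(T+1)})\big]-F^*\le\Upsilon_T(\Lambda_\star).
\end{equation}
\end{theorem}
\begin{IEEEproof}
Given in Appendix~\ref{appB}.
\end{IEEEproof}

The factor $\Lambda_\star^{(t)}$ is below one exactly when $0<s_t<2/L$. The
theorem also contains the textbook repair, whose factor is
\[
1-2\mu s_t+\mu Ls_t^2=\Lambda_3^{(t)}+\mu L(s_t^2-q_t).
\]
Indeed, this exceeds $(1-\mu s_t)^2$ by $\mu(L-\mu)s_t^2$ and $(1-Ls_t)^2$ by
$(L-\mu)s_t(2-Ls_t)$. Both differences are nonnegative for $0\le s_t\le2/L$.

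\subsection{Range of Validity}
Fix $K,Q,\mu,L,\lambda,\bdelta$ and $\sigma$. Call \eqref{printed}
\emph{valid on} a set $\mathcal A\subseteq\R^K$ if it holds for every $T$, every
schedule of gain vectors from $\mathcal A$, every initial model, and every loss
and local gradients satisfying Assumptions~\ref{a1}--\ref{a3}. We drop the round
index when discussing a single gain vector.

\begin{corollary}[Exact range of the printed bound]\label{cor1}
For each gain vector, $\Lambda_\star$ is the smallest factor for which
\eqref{correct} always holds with $T=1$. Moreover, \eqref{printed} is valid on
$\mathcal A$ if and only if every vector in $\mathcal A$ satisfies
$\Lambda_\star\le\Lambda_3$, that is,
\begin{equation}\label{range}
\mu s^2\le Lq\quad\text{and}\quad L^2s^2-2(L-\mu)s\le\mu Lq .
\end{equation}
\end{corollary}
\begin{IEEEproof}
Given in Appendix~\ref{appC}.
\end{IEEEproof}

For equal nonzero gains we have $s^2=Kq>0$, so \eqref{range} forces $L\ge K\mu$.
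For small steps this condition is also sufficient, whether or not the gains are
equal.

\begin{corollary}[Gap with small steps]\label{cor2}
Let Assumptions~\ref{a1}--\ref{a3} hold, and let $0\le s_t\le2/(L+\mu)$ for all
$t$. Then \eqref{printed} holds once $L$ is replaced by $\max\{L,K\mu\}$ in
$\Lambda_3^{(t)}$. In particular, it holds as printed when $L\ge K\mu$.
\end{corollary}
\begin{IEEEproof}
Given in Appendix~\ref{appD}.
\end{IEEEproof}

In this regime, the objective optimized in \cite{Ni} keeps its algebraic form
and is a true upper bound after a change of at most one constant.

\section{Conclusions and Future Work}\label{conclusion}
The optimality gap theorem of \cite{Ni} fails as printed. It holds in its
intended generality when $\Lambda_3$ is replaced by $\Lambda_\star$, and it
holds unchanged exactly on the sets of gains described by \eqref{range}. Both
positive results follow from one comparison of slopes. Our sharpness statement
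concerns a single round, so a particular time-varying schedule may admit a
better multi-round bound. We have not examined the corollaries or experiments of
\cite{Ni}, nor how the corrected factor changes the optimized powers and surface
configurations.

\appendices
\section{Proof of Lemma~\ref{lem}}\label{appA}
Write $\rho=\rho(s)$ and $G(\x)=\x-s\nabla F(\x)$. Suppose first that $F$ is
$C^2$. By Assumptions~\ref{a1} and~\ref{a2}, every Hessian of $F$ is symmetric
with spectrum in $[\mu,L]$. The same is true of the average $H(\x)$ of
$\nabla^2F$ over the segment from $\x$ to $G(\x)$. Integration over that segment
gives $\nabla F(G(\x))=(I-sH(\x))\nabla F(\x)$. By the chain rule,
\begin{equation}\label{chain}
\nabla(F\circ G)=(I-s\nabla^2F)(I-sH)\nabla F .
\end{equation}
Both matrices have norm at most $\rho$, so
$\|\nabla(F\circ G)\|\le\rho^2\|\nabla F\|$ everywhere.

Let $\x(\tau)$ solve $\dot\x=-\nabla F(\x)$ with $\x(0)=\w$. The solution exists
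for all $\tau\ge0$ because $\nabla F$ is Lipschitz. It tends to $\w^*$ because
Assumption~\ref{a2} gives
$\frac{d}{d\tau}\|\x-\w^*\|^2\le-\mu\|\x-\w^*\|^2$. Since $G(\w^*)=\w^*$,
integration along this curve and the Cauchy--Schwarz inequality yield
\begin{align}
F(G(\w))-F^*
&=\int_0^\infty\nabla(F\circ G)(\x)^\top\nabla F(\x)\,d\tau\nonumber\\
&\le\rho^2\int_0^\infty\|\nabla F(\x)\|^2\,d\tau\nonumber\\
&=\rho^2\big(F(\w)-F^*\big).\label{integral}
\end{align}

A general $F$ is convex and differentiable, hence $C^1$. Let
$F_\varepsilon(\x)=\int F(\x-\varepsilon\bu)\eta(\bu)\,d\bu$, where $\eta$ is a
smooth even probability density supported in the unit ball.
Assumptions~\ref{a1} and~\ref{a2} are preserved by translation and averaging, so
the smooth function $F_\varepsilon$ satisfies \eqref{step} with its own minimum.
As $\eta$ has mean zero, the same assumptions give
$0\le F_\varepsilon-F\le L\varepsilon^2/2$, whence $\min F_\varepsilon\to F^*$.
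Also $\nabla F_\varepsilon(\w)\to\nabla F(\w)$ by continuity of $\nabla F$.
Letting $\varepsilon\to0$ proves \eqref{step} for $F$.

\section{Proof of Theorem~\ref{thm}}\label{appB}
Write \eqref{update} as $\w^{(t+1)}=\bv-\bxi$, where
$\bv=\w^{(t)}-s_t\nabla F(\w^{(t)})$ and
\[
\bxi=\frac\lambda K\Big(\sum_{k=1}^Ka_k^{(t)}
\big(\g_k^{(t)}-\nabla F(\w^{(t)})\big)+\z^{(t)}\Big).
\]
Given the past, $\bv$ is fixed and the $K+1$ summands of $\bxi$ are independent
and centered. Hence $\E_t\bxi=\boldsymbol0$ and
$\frac L2\E_t\|\bxi\|^2\le\Lambda_4^{(t)}$. Assumption~\ref{a1} at $\bv$,
followed by Lemma~\ref{lem}, gives
\begin{align*}
\E_t\big[F(\w^{(t+1)})\big]-F^*
&\le F(\bv)-F^*+\Lambda_4^{(t)}\\
&\le\Lambda_\star^{(t)}\big(F(\w^{(t)})-F^*\big)+\Lambda_4^{(t)} .
\end{align*}
Thus $\Delta_{t+1}\le\Lambda_\star^{(t)}\Delta_t+\Lambda_4^{(t)}$. Since
$\Lambda_\star^{(t)}\ge0$, induction on $t$ gives \eqref{correct}.

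\section{Proof of Corollary~\ref{cor1}}\label{appC}
Fix a gain vector and choose $m\in\{\mu,L\}$ with $(1-ms)^2=\Lambda_\star$. For
$F(\w)=\frac m2\|\w\|^2$ and exact local gradients,
\[
\Delta_2=\Lambda_\star\Delta_1+\frac{mQ\lambda^2\sigma^2}{2K^2}.
\]
If $c<\Lambda_\star$, this exceeds $c\Delta_1+\Lambda_4$ once $\|\w^{(1)}\|$ is
large enough. This proves minimality. With $c=\Lambda_3$, it also shows that
$\Lambda_\star\le\Lambda_3$ is necessary for validity.

Conversely, if $0\le\Lambda_\star^{(t)}\le\Lambda_3^{(t)}$ in every round, then
$\Upsilon_T(\Lambda_\star)\le\Upsilon_T(\Lambda_3)$ term by term, and
Theorem~\ref{thm} gives \eqref{printed}. Expanding $(1-\mu s)^2\le\Lambda_3$ and
$(1-Ls)^2\le\Lambda_3$ gives \eqref{range}.

\section{Proof of Corollary~\ref{cor2}}\label{appD}
For $0\le s\le2/(L+\mu)$,
\[
(1-\mu s)^2-(1-Ls)^2=(L-\mu)s\big(2-(L+\mu)s\big)\ge0 .
\]
Also $s^2\le Kq$ by the Cauchy--Schwarz inequality. Therefore
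\[
\Lambda_\star=1-2\mu s+\mu^2s^2\le1-2\mu s+\mu\max\{L,K\mu\}\,q ,
\]
and the claim follows from Theorem~\ref{thm} by the same termwise comparison.

\begin{thebibliography}{11}

\bibitem{Ni}
W. Ni, Y. Liu, Y. C. Eldar, Z. Yang, and H. Tian, ``STAR-RIS integrated
nonorthogonal multiple access and over-the-air federated learning: Framework,
analysis, and optimization,'' \emph{IEEE Internet Things J.}, vol.~9, no.~18,
2022, arXiv:2106.08592.

\bibitem{Cao}
X. Cao, G. Zhu, J. Xu, and S. Cui, ``Optimized power control for over-the-air
federated edge learning,'' arXiv:2011.05587, 2020.

\bibitem{KGT}
E. de Klerk, F. Glineur, and A. B. Taylor, ``On the worst-case complexity of the
gradient method with exact line search for smooth strongly convex functions,''
\emph{Optim. Lett.}, vol.~11, no.~7, pp.~1185--1199, 2017.

\bibitem{THG}
A. B. Taylor, J. M. Hendrickx, and F. Glineur, ``Exact worst-case convergence
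rates of the proximal gradient method for composite convex minimization,''
\emph{J. Optim. Theory Appl.}, vol.~178, no.~2, pp.~455--476, 2018.

\bibitem{Simple}
D. Berg Thomsen, M. Upadhyaya, B. Goujaud, A. Dieuleveut, and A. Taylor,
``Finding simple proofs for first-order optimization,'' arXiv:2607.08753, 2026.

\bibitem{CK}
D. Cortild and L. Ketels, ``Exact worst-case rates for (proximal) gradient
descent under a Polyak--\L{}ojasiewicz inequality,'' arXiv:2612.26582, 2026.

\bibitem{KNS}
H. Karimi, J. Nutini, and M. Schmidt, ``Linear convergence of gradient and
proximal-gradient methods under the Polyak--\L{}ojasiewicz condition,'' in
\emph{Proc. ECML PKDD}, 2016, pp.~795--811.

\bibitem{Polyak}
B. T. Polyak, \emph{Introduction to Optimization}. New York: Optimization
Software, 1987.

\bibitem{BCD}
T. Z. Boulmezaoud, P. Cieutat, and A. Daniilidis, ``Gradient flows, second-order
gradient systems and convexity,'' \emph{SIAM J. Optim.}, vol.~28, no.~3,
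pp.~2049--2066, 2018.

\bibitem{PSV}
P. P\'erez-Aros, D. Salas, and E. Vilches, ``Determination of convex functions
via subgradients of minimal norm,'' \emph{Math. Program.}, 2020.

\bibitem{DS}
A. Daniilidis and D. Salas, ``Determination of functions by metric slopes,''
arXiv:2109.13721, 2021.

\end{thebibliography}
\end{document}
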